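\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}

\title{A Note on the Optimal Exponent for Computing\\ Recursive Teaching Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
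We ask how much a small VC dimension helps in computing the recursive teaching dimension (RTD) of an explicitly given concept class. Under the exponential time hypothesis (ETH), we show that the optimal running time for classes of VC dimension $d$ is $n^{\Theta(d^2)}$. Under the strong ETH we also determine the leading term of the exponent: for almost all $d$, it is the largest RTD of a class of VC dimension $d$. For unrestricted classes, the same reduction shows that the optimal running time under the strong ETH is $n^{(1/4+o(1))\log_2 n}$.
\end{abstract}

\section{Introduction}

A \emph{concept class} over a finite domain $X$ is a nonempty set $\cC$ of functions $c: X \to \{0,1\}$, called \emph{concepts}. The restriction of $c$ to $S \subseteq X$ is written $c|_S$. The class \emph{shatters} $S$ if all $2^{|S|}$ restrictions occur, and its \emph{VC dimension} $\VC(\cC)$ is the largest size of a shattered set.

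The VC dimension governs learning from random examples. When the examples are chosen by a teacher who knows the target, the basic notion is the following.

\begin{definition}[Teaching Set~\cite{SM91,GK95}]
A set $S \subseteq X$ is a \emph{teaching set} of $c \in \cC$ w.r.t.\ $\cC$ if no other concept of $\cC$ agrees with $c$ on $S$. The smallest size of such a set is denoted by $\TS(c,\cC)$.
\end{definition}

In the recursive model the concepts are ordered, and each one needs to be distinguished only from those that come after it.

\begin{definition}[Recursive Teaching Dimension~\cite{ZLHZ11}]
A \emph{teaching plan} of \emph{order} at most $k$ for $\cC$ is an ordering $c_1,\dots,c_m$ of $\cC$ together with sets $S_1,\dots,S_m$ of size at most $k$, where $S_i$ is a teaching set of $c_i$ w.r.t.\ $\{c_i,\dots,c_m\}$. The \emph{recursive teaching dimension} $\RTD(\cC)$ is the least $k$ for which such a plan exists.
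\end{definition}

Two general upper bounds on RTD are central to this note. The first is $\RTD(\cC) \le \log|\cC|$~\cite{DFSZ14}. (All logarithms are in base two.) The second concerns the extremal function
\[
R(d) := \max\{\RTD(\cC) \mid \VC(\cC) \le d\}.
\]
Hu et al.~\cite{HWLW17} proved that $R(d) = O(d^2)$. Simon and Zilles~\cite{SZ15} had asked whether $R(d)$ is linear, but very recent works~\cite{CLW26,HS26,BCIM26} show that the quadratic bound is tight.

Both bounds have algorithmic consequences. Suppose that $\cC$ is given as a boolean matrix with $n = |\cC|\cdot|X|$ entries. Exhaustive search computes $\RTD(\cC)$ in time $|X|^{\RTD(\cC)} \cdot n^{O(1)}$. By the first bound this is always $n^{O(\log n)}$, and Manurangsi~\cite{Man23} proved that $n^{o(\log n)}$ time is impossible under the Exponential Time Hypothesis (ETH). By the second bound, the search takes $n^{O(d^2)}$ time on classes of VC dimension $d$.

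\subsection{Our contributions}

We ask whether this quadratic exponent is necessary; as far as we know, the question has not been considered before. There are reasons to hope for a faster algorithm. The VC dimension itself, whose computation is likewise quasi-polynomial in general~\cite{PY96}, can be found in $n^{d+O(1)}$ time. Moreover, the instances of~\cite{Man23} for deciding whether $\RTD(\cC) \le k$ have VC dimension at least $k$, so they cannot rule out $n^{O(d)}$ time. Nor does the existence of classes with quadratic RTD settle the matter, since a large value need not be hard to compute.

Let $\tau(d)$ be the infimum of all $\gamma$ such that RTD can be computed in $O(n^\gamma)$ time on classes of VC dimension at most $d$. The algorithm and the hidden constant may depend arbitrarily on $d$. Exhaustive search gives $\tau(d) \le R(d)+O(1)$. We show that this has the right order.

\begin{theorem}\label{thm:eth}
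Assuming ETH, $\tau(d) = \Theta(d^2)$. In particular, there is no function $f$ for which RTD can be computed in $f(d)\cdot n^{o(d^2)}$ time on classes of VC dimension $d$.
\end{theorem}

Under the Strong Exponential Time Hypothesis (SETH), the computational exponent $\tau$ and the combinatorial function $R$ nearly coincide. We can prove this even though $R$ is known only up to a constant factor.

\begin{theorem}\label{thm:seth}
Assuming SETH, for every $\eps \in (0,1)$ there is a positive integer $\Delta$ such that, for all sufficiently large $d$,
\[
(1-\eps)\,R(d-\Delta) \;\le\; \tau(d) \;\le\; R(d)+O(1).
\]
Moreover, $|\tau(d)/R(d)-1| \le \eps$ for all but $O_\eps(\log D)$ of the integers $d \le D$.
\end{theorem}

The same reduction determines the constant in the $n^{\Theta(\log n)}$ bound of~\cite{Man23}. Since $\log|X| \cdot \log|\cC| \le (\log n)^2/4$, exhaustive search always runs in $n^{(\log n)/4+O(1)}$ time, and this is optimal.

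\begin{theorem}\label{thm:quarter}
Assuming SETH, there is no $\eps>0$ for which RTD can be computed in $O(n^{(1/4-\eps)\log n})$ time.
\end{theorem}

Our reduction builds on that of~\cite{Man23}, which relies on one specific gadget. The new ingredient is that \emph{every} class with RTD greater than $k$ contains a usable gadget, and that a hard instance can be attached to it while adding only a constant to its VC dimension. The recent lower bound on $R(d)$ enters as a black box, and only in Theorem~\ref{thm:eth}.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, $\bzero$ for the all-zero function on any domain, and $\ind[\psi]\in\{0,1\}$ for the truth value of a condition $\psi$. For a set $S$ of pairs, $\pi_1(S)$ and $\pi_2(S)$ are its sets of first and second coordinates.

\subsection{Recursive Teaching Dimension}

Let $\TD_{\min}(\cC) := \min_{c\in\cC}\TS(c,\cC)$.

\begin{lemma}[\cite{DFSZ14}]\label{lem:char}
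$\RTD(\cC)$ is the maximum of $\TD_{\min}(\cC')$ over all nonempty $\cC'\subseteq\cC$.
\end{lemma}

In particular, passing to a subclass cannot increase RTD. The lemma also justifies the exhaustive search mentioned above. We try subsets of $X$ in order of size until one is a teaching set of some concept, remove that concept, and repeat. This produces a teaching plan, and by Lemma~\ref{lem:char} none of its sets is larger than $\RTD(\cC)$. The running time is at most $\min\{|X|^{\RTD(\cC)},2^{|X|}\}\cdot n^{O(1)}$.

\subsection{VC Dimension}

The function $R$ is nondecreasing. The class of all functions on $d$ points has RTD $d$, so $R(d)\ge d$. Its order of growth is given by the following results.

\begin{theorem}[{\cite[Theorem 6]{HWLW17}; \cite[Theorem 1.1]{CLW26}, \cite[Theorem 1]{HS26}}]\label{thm:R}
There are constants $c_1,c_2>0$ such that $c_1d^2 \le R(d) \le c_2d^2$ for all sufficiently large $d$.
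\end{theorem}

Duplicating a domain point, or adding a point on which all concepts agree, does not change the VC dimension. We also need a standard fact about unions.

\begin{lemma}[Folklore]\label{lem:union}
If $\cA$ and $\cB$ are classes over the same domain, then $\VC(\cA\cup\cB)\le\VC(\cA)+\VC(\cB)+1$.
\end{lemma}

\begin{proof}
Let $u=\VC(\cA)$, $w=\VC(\cB)$ and $D=u+w+2$. By the Sauer--Shelah lemma, the number of restrictions of $\cA\cup\cB$ to a set of $D$ points is at most $\sum_{i\le u}\binom Di+\sum_{i\le w}\binom Di = 2^D-\binom{D}{u+1}<2^D$.
\end{proof}

\subsection{Exponential Time Hypotheses}

Let $\sigma_q$ be the infimum of all $\sigma$ such that satisfiability of $q$-CNF formulas with $N$ variables can be decided in $O(2^{\sigma N})$ time. We take clauses to be nonempty and distinct, so there are at most $(2N)^q$ of them.

\begin{assumption}[ETH and SETH~\cite{IP01,IPZ01}]
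ETH states that $\sigma_3>0$. SETH states that $\lim_{q\to\infty}\sigma_q=1$.
\end{assumption}

\subsection{Hitting Set}

\begin{definition}[$k$-Hitting Set]
An instance consists of a finite set $V$ and a list $\cE=(E_1,\dots,E_t)$ of $t\ge1$ subsets of $V$, given by its incidence matrix. It is a YES instance if some $T\subseteq V$ with $|T|\le k$ intersects every $E_j$.
\end{definition}

We write $\VC(\cE)$ for the VC dimension of the class of indicator functions of $E_1,\dots,E_t$. Bringmann et al.~\cite{BKMN16} showed that $k$-Hitting Set is W[1]-hard even when $\VC(\cE)\le2$. We need a fine-grained statement of this kind, in which $t$ can also be made much smaller than $|V|$.

\begin{lemma}\label{lem:hs}
For all positive integers $q,s$ there is an integer $a(q,s)$ with the following property. Let $k,b$ be positive integers and let $\varphi$ be a $q$-CNF formula with $M$ clauses and at most $ksb$ variables. In time $2^{(s+q)b}(ksb+M)^{O(1)}$, one can construct a $k$-Hitting Set instance with
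\[
|V|=k2^{sb},\qquad t\le k+M2^{qb},\qquad \VC(\cE)\le a(q,s),
\]
which is a YES instance iff $\varphi$ is satisfiable.
\end{lemma}

It is essential that $a(q,s)$ does not depend on $k$ or $b$. The proof is in Appendix~\ref{app:hs}.

\section{Main Reduction}

All three lower bounds come from the following theorem, which turns an arbitrary class of large RTD into a reduction.

\begin{theorem}\label{thm:red}
Let $k\ge1$ and let $\cG$ be a class over a domain $Z$ with $\RTD(\cG)>k$. From $\cG$ and a $k$-Hitting Set instance $(V,\cE)$ with $t$ sets, one can construct a class $\cC$ over a domain $X$ such that:
\begin{enumerate}
\item $\RTD(\cC)\le k$ iff $(V,\cE)$ is a YES instance;
\item $|\cC|\le 2t|\cG|$ and $|X|\le 3|Z|(|V|+t)$;
\item $\VC(\cC)\le\VC(\cG)+\VC(\cE)+2$.
\end{enumerate}
The construction takes $2^{|Z|}(|\cG||Z|)^{O(1)}+n(\log n)^{O(1)}$ time, where $n=|\cC|\cdot|X|$.
\end{theorem}

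We first deduce our results. For the first two, $\cG$ is a class attaining the maximum in the definition of $R$.

\begin{proof}[Proof of Theorems~\ref{thm:eth} and~\ref{thm:seth}]
The upper bounds follow from exhaustive search and Theorem~\ref{thm:R}. For the lower bounds, fix integers $s\ge q\ge3$ and put $\Delta=a(q,s)+2$. Fix $d\ge\Delta+2$ and put $k=R(d-\Delta)-1\ge1$. We claim that
\begin{equation}\label{eq:key}
\max\{\tau(d),1\}\;\ge\;\frac{\sigma_q}{1+q/s}\cdot\bigl(R(d-\Delta)-1\bigr).
\end{equation}

Choose $\cG$ with $\VC(\cG)\le d-\Delta$ and $\RTD(\cG)=k+1$. Since $q,s,d$ are fixed, $\cG$ has constant size and can be built into an algorithm. Given a $q$-CNF formula $\varphi$ with $N$ variables, apply Lemma~\ref{lem:hs} with $b=\lceil N/(ks)\rceil$. This gives $|V|=O(2^{N/k})$ and $t\le 2^{(q/s)N/k}N^{O(1)}$. Now apply Theorem~\ref{thm:red}. The resulting class $\cC$ has VC dimension at most $d$, and $\RTD(\cC)\le k$ iff $\varphi$ is satisfiable. Its size is $n=O(t(|V|+t))$. Since $q\le s$, both $n$ and the time spent so far are at most
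\[
2^{(1+q/s)N/k}\,N^{O(1)}.
\]
For any $\gamma>\max\{\tau(d),1\}$, we can therefore decide $\varphi$ in $2^{\gamma(1+q/s)N/k}N^{O(1)}$ time. Hence $\sigma_q\le\gamma(1+q/s)/k$, which proves \eqref{eq:key}. If $\sigma_q>0$, the right-hand side of \eqref{eq:key} exceeds one for large $d$, and it is then a lower bound on $\tau(d)$ itself.

Under ETH, take $q=s=3$. Then $\Delta$ is an absolute constant, and \eqref{eq:key} together with Theorem~\ref{thm:R} gives $\tau(d)=\Omega(d^2)$.

Under SETH, take $q$ with $\sigma_q\ge1-\eps/3$ and let $s=\lceil 3q/\eps\rceil$. For large $d$ we have $R(d-\Delta)\ge3/\eps$, so \eqref{eq:key} gives
\[
\tau(d)\ge(1-\eps/3)^3R(d-\Delta)\ge(1-\eps)R(d-\Delta).
\]

For the last assertion of Theorem~\ref{thm:seth}, use this bound with $\eps/2$ in place of $\eps$, and let $\Delta$ be the corresponding shift. Call $d>\Delta$ a \emph{jump} if $R(d-\Delta)<(1-\eps/2)R(d)$. Every sufficiently large $d$ that is not a jump satisfies $|\tau(d)/R(d)-1|\le\eps$. Along a residue class modulo $\Delta$, the function $R$ never decreases, and it grows by a factor of at least $1/(1-\eps/2)$ at each jump. Since $1\le R(d)\le O(D^2)$ for $1\le d\le D$, each of the $\Delta$ residue classes contains $O_\eps(\log D)$ jumps up to $D$.
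\end{proof}

For the third result, $\cG$ is as small as possible.

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
Suppose that such an algorithm exists, where we may assume $\eps<1/4$. Fix $q$ and let $\varphi$ be a $q$-CNF formula with $N$ variables. Apply Lemma~\ref{lem:hs} with $k=s=\lceil\sqrt N\rceil$ and $b=1$, so that $|V|=k2^k$ and $t\le N^{O(1)}$. Then apply Theorem~\ref{thm:red} with $\cG$ the class of all functions on $k+1$ points. In $2^{O(\sqrt N)}$ time we obtain a class with $|\cC|,|X|\le2^kN^{O(1)}$, and so $\log n\le(2+o(1))\sqrt N$. The assumed algorithm now decides $\varphi$ in time
\[
2^{O(\sqrt N)}+O\bigl(2^{(1/4-\eps)(\log n)^2}\bigr)\le 2^{(1-4\eps+o(1))N}.
\]
Thus $\sigma_q\le1-4\eps$ for every $q$, contradicting SETH.
\end{proof}

Before proving Theorem~\ref{thm:red}, we describe the ideas informally.

\paragraph{Overview I: The Earlier Reduction.} Shinohara and Miyano~\cite{SM91} observed that teaching $\bzero$ against the indicator functions of $E_1,\dots,E_t$ is the Hitting Set problem. A recursive teacher could avoid this task by starting with another concept. To prevent that, Manurangsi~\cite{Man23} replaces every concept by a copy of a gadget in which teaching already costs $k$ examples. The points of one copy are duplicated and tagged with elements of $V$, so that the $k$ examples also name a candidate solution. We keep this layout. However, his gadget consists of all $k$-subsets of a $(2k+1)$-set. It has VC dimension $k$ and about $4^k$ concepts, whereas we need VC dimension $O(\sqrt k)$ for Theorem~\ref{thm:eth} and about $2^k$ concepts for Theorem~\ref{thm:quarter}.

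\paragraph{Overview II: Gadgets from Minimality.} Pass to a minimal subclass of $\cG$ with RTD greater than $k$. None of its concepts can be taught with $k$ examples, yet deleting any one of them leaves a class $\cH$ with a plan of order $k$. By flipping labels we may assume that the deleted concept is $\bzero$. Then every teaching set of size $k$ in $\cH$ consists of negative examples only. We insert the sets $E_j$ in place of $\bzero$. Unless the tags of the examples form a hitting set, some $E_j$ looks exactly like $\bzero$ on them, and teaching cannot begin.

\paragraph{Overview III: Completing the Plan.} Minimality tells us little about the later steps of the plan for $\cH$, which may use positive examples. We deal with this in two ways. First, we add a dummy tag $\bot$, on which all the sets $E_j$ look like $\bzero$. Second, on the domain of the copy of $\cH$ that belongs to $E_j$, the concepts belonging to other sets imitate the \emph{last} concept of the plan. They then interfere with none of the earlier steps. Because all these concepts behave identically there, the $t$ copies add almost nothing to the VC dimension.

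\subsection{Proof of Theorem~\ref{thm:red}}

We begin by extracting the gadget.

\begin{lemma}[Gadget]\label{lem:gadget}
Let $k\ge1$ and let $\cG$ be a class over $Z$ with $\RTD(\cG)>k$. There is a class $\cH$ over $Z$ such that:
\begin{enumerate}
\item $|\cH|\le|\cG|$ and $\VC(\cH)\le\VC(\cG)$;
\item $\cH$ has a teaching plan of order at most $k$;
\item if $S$ is a teaching set of $h\in\cH$ w.r.t.\ $\cH$ and $|S|\le k$, then $|S|=k$ and $h|_S=\bzero$.
\end{enumerate}
The class and the plan can be computed in $2^{|Z|}(|\cG||Z|)^{O(1)}$ time.
\end{lemma}

\begin{proof}
Delete concepts from $\cG$ one at a time, for as long as this can be done while keeping the RTD above $k$. Call the result $\cG'$. Every nonempty proper subclass of $\cG'$ has RTD at most $k$, and hence $\TD_{\min}$ at most $k$. Since $\RTD(\cG')>k$, Lemma~\ref{lem:char} forces $\TD_{\min}(\cG')>k$. In particular, $|\cG'|\ge2$.

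Pick any concept of $\cG'$ and add it, modulo two, to every concept of $\cG'$. This preserves teaching sets and shattered sets, so we may assume that $\bzero\in\cG'$. Let $\cH=\cG'\setminus\{\bzero\}$. The first two properties are now immediate.

For the third, let $S$ be a teaching set of $h$ w.r.t.\ $\cH$ with $|S|\le k$. If $h|_S\ne\bzero$, then $S$ is also a teaching set of $h$ w.r.t.\ $\cG'$. If $|S|<k$, choose $z$ with $h(z)=1$; then $S\cup\{z\}$ is a teaching set of $h$ w.r.t.\ $\cG'$. Both cases contradict $\TD_{\min}(\cG')>k$.

The computation consists of $O(|\cG|^2)$ exhaustive searches over the domain $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Take $\cH$ and its plan $(h_1,S_1),\dots,(h_m,S_m)$ from Lemma~\ref{lem:gadget}. Since $k\ge1$ and supersets of teaching sets are teaching sets, we may assume that every $S_i$ is nonempty. We also assume that $V$, $\{\bot\}$ and $[t]$ are pairwise disjoint. The class $\cC$ is defined as follows.
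\begin{itemize}
\item The domain is $X=X_0\cup X_1\cup\dots\cup X_t$, where
\[
X_0=Z\times(V\cup\{\bot\}),\qquad X_j=(Z\times\{j\})\cup\{p_j\}\quad\text{for } j\in[t],
\]
and $p_1,\dots,p_t$ are new points.
\item For each $h\in\cH$ there is a \emph{gadget concept} $c_h$. It satisfies $c_h(z,v)=h(z)$ for $(z,v)\in X_0$, and it is zero outside $X_0$.
\item For each $j\in[t]$ and $h\in\cH$ there is a \emph{set concept} $c_{j,h}$, given by
\begin{align*}
c_{j,h}(z,v)&=\ind[v\in E_j] &&\text{for }(z,v)\in X_0,\\
c_{j,h}(z,\ell)&=\begin{cases}h(z)&\text{if }\ell=j,\\ h_m(z)&\text{if }\ell\ne j,\end{cases}&&\text{for }(z,\ell)\in Z\times[t],\\
c_{j,h}(p_\ell)&=\ind[\ell=j]&&\text{for }\ell\in[t].
\end{align*}
\end{itemize}
Write $\cC_0=\{c_h\}_{h\in\cH}$ and $\cC_j=\{c_{j,h}\}_{h\in\cH}$ for $j\in[t]$. The concepts of $\cC_0$ agree with each other outside $X_0$, and those of $\cC_j$ agree with each other outside $Z\times\{j\}$. Within each family the concepts are distinct, and the points $p_j$ separate the families. Thus $|\cC|=(t+1)|\cH|$ and $|X|=|Z|(|V|+t+1)+t$, which gives the second claim of the theorem. Each entry of the matrix is obtained by a table lookup, which gives the running time.

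\paragraph{Completeness.} Let $T$ be a hitting set with $|T|\le k$. It is nonempty because $t\ge1$. We give a plan of order at most $k$ that removes $\cC_0,\cC_1,\dots,\cC_t$ in this order, following the order $h_1,\dots,h_m$ within each family.

For the gadget concept $c_{h_i}$ we use a set $S\subseteq X_0$ with $\pi_1(S)=S_i$. Any such set distinguishes $c_{h_i}$ from $c_{h_{i+1}},\dots,c_{h_m}$. To distinguish it from the set concepts as well, we choose the tags as follows.
\begin{itemize}
\item Case I: $h_i|_{S_i}\ne\bzero$. Let $S=S_i\times\{\bot\}$. Every set concept is zero on $S$, while $c_{h_i}$ is not.
\item Case II: $h_i|_{S_i}=\bzero$. Pair the elements of $S_i$ with those of $T$, reusing elements of the smaller set as needed. This gives a set $S$ with $\pi_1(S)=S_i$, $\pi_2(S)=T$ and $|S|=\max\{|S_i|,|T|\}\le k$. The concept $c_{h_i}$ is zero on $S$. Every set concept $c_{j,h}$ takes the value one somewhere on $S$, because $T$ intersects $E_j$.
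\end{itemize}

Now suppose that $\cC_0,\dots,\cC_{j-1}$ have been removed, where $j\in[t]$. For $i<m$ we teach $c_{j,h_i}$ with $S_i\times\{j\}$. On $Z\times\{j\}$, each later concept of $\cC_j$ is a copy of one of $h_{i+1},\dots,h_m$, and each concept of a later family is a copy of $h_m$. All of these differ from $h_i$ on $S_i$, as required. Finally, $c_{j,h_m}$ is the only remaining concept with value one at $p_j$, so we teach it with $\{p_j\}$. Hence $\RTD(\cC)\le k$.

\paragraph{Soundness.} Suppose that $\RTD(\cC)\le k$. Then some $c\in\cC$ has a teaching set $S$ w.r.t.\ $\cC$ with $|S|\le k$.
\begin{itemize}
\item Case I: $c=c_{j,h}$ is a set concept. Since $S$ distinguishes $c$ from the rest of $\cC_j$, the set $S'=\pi_1(S\cap(Z\times\{j\}))$ is a teaching set of $h$ w.r.t.\ $\cH$. By Lemma~\ref{lem:gadget}, $|S'|=k$ and $h|_{S'}=\bzero$. It follows that $S=S'\times\{j\}$ and $c|_S=\bzero$. But the gadget concepts are also zero on $S$, a contradiction.
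\item Case II: $c=c_h$ is a gadget concept. Since $S$ distinguishes $c$ from the rest of $\cC_0$, the set $S'=\pi_1(S\cap X_0)$ is a teaching set of $h$ w.r.t.\ $\cH$. Again $|S'|=k$ and $h|_{S'}=\bzero$, so $S\subseteq X_0$ and $c|_S=\bzero$. For each $j\in[t]$, the concept $c_{j,h}$ must therefore equal one at some $(z,v)\in S$, which means that $v\in E_j$. Thus $\pi_2(S)\setminus\{\bot\}$ is a hitting set of size at most $k$.
\end{itemize}
This proves the first claim of the theorem.

\paragraph{VC dimension.} Put $u=\VC(\cH)$, $w=\VC(\cE)$ and $\cB=\cC_1\cup\dots\cup\cC_t$. Each of $\cC_0,\dots,\cC_t$ is a copy of $\cH$ with duplicated or constant points added, so each has VC dimension $u$. In the same way, the restriction of $\cB$ to $X_0$ has VC dimension $w$. Let $Y$ be shattered by $\cC$.
\begin{itemize}
\item Case I: $Y\subseteq X_0$. Applying Lemma~\ref{lem:union} to the restrictions of $\cC_0$ and $\cB$ to $X_0$ gives $|Y|\le u+w+1$.
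\item Case II: $Y\setminus X_0$ is a single point $y$. The concepts with value one at $y$ shatter $Y\setminus\{y\}\subseteq X_0$, and they all lie in $\cB$. Hence $|Y|\le w+1$.
\item Case III: $Y\setminus X_0$ contains two distinct points $y,y'$. Let $j\in[t]$ be such that $y'\in X_j$. All concepts of $\cB\setminus\cC_j$ take a common value $\beta$ at $y'$, namely $\beta=h_m(z)$ if $y'=(z,j)$ and $\beta=0$ if $y'=p_j$. So every concept with value one at $y$ and value $1-\beta$ at $y'$ lies in $\cC_j$. These concepts shatter $Y\setminus\{y,y'\}$, and hence $|Y|\le u+2$.
\end{itemize}
In every case $|Y|\le u+w+2$. Since $u\le\VC(\cG)$, the third claim follows.
\end{proof}

\section{Conclusion and Open Questions}

Under standard hypotheses, exhaustive search for RTD is essentially optimal, whether its cost is measured by the input size or by the VC dimension. Our soundness argument uses only that $\TD_{\min}(\cC)\le k$, so all three lower bounds also hold for computing $\TD_{\min}$. We also note that applying Theorem~\ref{thm:red} to the instances of~\cite{BKMN16}, with $\cG$ the class of all functions on $k+1$ points, shows that computing RTD is W[1]-hard when parameterized by the VC dimension.

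Our reduction says nothing about approximation, since the classes it produces have RTD either $k$ or $k+1$. Does a constant-factor approximation also require $n^{\Omega(d^2)}$ time, or is $f(d)\cdot n^{O(d)}$ enough?

Theorem~\ref{thm:seth} allows a sparse set of exceptional $d$ only because we cannot exclude sudden jumps of $R$. A proof that $R(d+1)/R(d)\to1$ would give $\tau(d)/R(d)\to1$ under SETH, with no exceptions.

Finally, Theorems~\ref{thm:eth} and~\ref{thm:seth} concern fixed $d$ and growing $n$. A class of VC dimension $d$ with RTD $\Omega(d^2)$ has a domain of size $2^{2^{\Omega(d)}}$~\cite[Corollary 59]{HS26}, so the quadratic exponent cannot appear unless $d=O(\log\log n)$. It would be interesting to determine the optimal exponent as a joint function of $d$ and $n$ between this range and $d=\Theta(\log n)$.

\appendix

\section{Proof of Lemma~\ref{lem:hs}}\label{app:hs}

Following P\u{a}tra\c{s}cu and Williams~\cite{PW10}, we split the variables into $k$ blocks and let $V$ consist of the assignments to single blocks. Using one set per clause, as they do, would not give bounded VC dimension. We instead use one set per forbidden tuple of values, an encoding that appears for pairs in, e.g.,~\cite{KSSU26}. To keep the number of sets small, the tuples refer to groups of variables that are $s$ times smaller than the blocks.

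\begin{proof}[Proof of Lemma~\ref{lem:hs}]
Add unused variables so that there are exactly $ksb$. Split them into groups of size $b$ indexed by $(i,j)\in[k]\times[s]$, and let $\Sigma=\{0,1\}^b$. Put $V_i=\{i\}\times\Sigma^s$ and $V=V_1\cup\dots\cup V_k$. We view $(i,x)\in V_i$ as assigning the value $x_j$ to the group $(i,j)$ for each $j\in[s]$. For $\alpha\in\Sigma$, define
\[
A_{i,j,\alpha}=\{(i,x)\in V_i\mid x_j\ne\alpha\}.
\]
The list $\cE$ contains $V_1,\dots,V_k$, together with the following sets for each clause. Let $(i_1,j_1),\dots,(i_r,j_r)$ be the distinct groups containing variables of the clause, so that $1\le r\le q$. For every assignment $(\alpha_1,\dots,\alpha_r)\in\Sigma^r$ to these groups that falsifies the clause, include the set
\begin{equation}\label{eq:edge}
A_{i_1,j_1,\alpha_1}\cup\dots\cup A_{i_r,j_r,\alpha_r}.
\end{equation}
The bounds on $|V|$, on $t$ and on the running time follow directly.

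A set $T\subseteq V$ of size at most $k$ intersects all of $V_1,\dots,V_k$ iff it has exactly one element in each, that is, iff it describes an assignment to all the variables. Such a $T$ misses the set \eqref{eq:edge} iff the assignment gives the value $\alpha_\ell$ to the group $(i_\ell,j_\ell)$ for every $\ell\in[r]$. Hence $T$ is a hitting set iff the assignment satisfies $\varphi$.

It remains to bound the VC dimension. Let $Y\subseteq V$ be a shattered set of size $D$, and call the sets $V_i$ and $A_{i,j,\alpha}$ \emph{basic}. Since the $V_i$ are disjoint, the intersections $Y\cap V_i$ take at most $D+1$ values. The intersection $Y\cap A_{i,j,\alpha}$ equals $Y\cap V_i$ unless some $(i,x)\in Y$ has $x_j=\alpha$. In that case the triple $(i,j,\alpha)$ is determined by this element of $Y$ and by $j$, so there are at most $sD$ such triples. The basic sets therefore have at most $(s+1)D+1$ distinct intersections with $Y$. Every set of $\cE$ is a union of $q$ basic sets, with repetitions allowed, and so
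\[
2^D\le\bigl((s+1)D+1\bigr)^q.
\]
This inequality fails for all sufficiently large $D$. We let $a(q,s)$ be the largest integer $D\ge0$ for which it holds.
\end{proof}

\end{document}
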